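# Tight Black-Box Bounds for Approximating MDPs with Many Budgets, $k$ Actions, and Discount Above $1/\sqrt{k}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—A discounted Markov decision process (MDP) with $m$ expected budget constraints can be solved, up to a normalized budget overuse of $\varepsilon$, with $O(\varepsilon^{-2}\log m)$ calls to a black-box solver for MDPs with one budget. Over general polytopes this number of calls is optimal. We determine how far it can be improved for MDPs with $k$ actions per state and discount factor $\alpha>1/\sqrt{k}$. For small $\varepsilon$ with $\ln m\le\varepsilon^{-2}\le m^{2/3}$, the optimal number of calls is**

$$\Theta\big((\varepsilon^{-2}\log m)^{\beta}\big),\qquad \beta=\frac{\ln k}{\ln(k/\alpha^2)}\in(\tfrac12,1).$$

**The bounds match up to constant factors, which are absolute when $\alpha\ge3/4$. The lower bound covers randomized algorithms that learn about the transitions only from the occupation measures returned by the solver. The upper bound holds for every transition structure, every number of states, and every $m\ge2$. An unconstrained solver suffices if rewards lie in $[0,1]$ and we accept a reward loss of $\varepsilon$. In the same parameter range, the same expression is the worst-case number of deterministic policies that must be mixed to attain the optimal reward with overuse at most $\varepsilon$. The bounds count solver calls and policies, not total running time.**

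## I. Introduction

A constrained MDP asks for a policy of largest expected reward among those whose expected costs respect $m$ budgets [2]. A common way to solve it is to reuse a solver for a simpler problem. We aggregate or price the budgets, call the solver, and after several rounds mix the policies it has returned. Any special-purpose solver can be used, and the natural measure of efficiency is the number of calls.

Caramanis, Dimitrov, and Morton [6] give two algorithms of this kind. The first uses the ellipsoid method, and its number of calls grows polynomially with $m$. Later cutting-plane schemes make this dependence nearly linear (see, e.g., [9]). The second uses multiplicative weights. It solves $O(L)$ single-budget problems, where $L=\varepsilon^{-2}\ln m$, and returns a policy that has at least the optimal reward and overuses each normalized budget by at most $\varepsilon$. The rate $\varepsilon^{-2}$ recurs in later best-response reductions, such as [12]. Klein and Young [11] show that order $L$ calls are necessary over general polytopes when $m$ is large. This suggests that the second algorithm cannot be improved.

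This paper shows that it can be improved by a polynomial factor for every fixed $k$ and $\alpha$ with $\alpha^2k>1$, and finds the exact limit. The condition on $\alpha$ holds for all $k\ge2$ once $\alpha\ge0.71$. Our first result is a family of MDPs on which $\Omega(L^\beta)$ calls are necessary, for small $\varepsilon$ with $\ln m\le\varepsilon^{-2}\le m^{2/3}$ (Theorem III.1). The algorithm may be randomized, give the solver arbitrary rewards, and output any policy, provided it learns the transitions only from the returned occupation measures. If it outputs a mixture of the returned solutions, as both algorithms in [6] do, the bound holds even when it knows the whole MDP.

Our second result is an algorithm that needs only $O(L^\beta)$ calls on every feasible MDP with $\alpha^2k>1$ (Theorem IV.2). It uses the same subproblem and gives the same guarantee as the second algorithm of [6], although it does more work between calls. With two actions, the exponent of $1/\varepsilon$ falls from $2$ to about $1.53$ at $\alpha=0.9$, and to about $1.09$ at $\alpha=0.75$. For fixed $\alpha\ge3/4$ and in the range above, the $O(L)$ bound is optimal precisely when $k\ge L^{\Omega(1)}$.

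The two results also determine, in that range, how many deterministic policies an approximate solution must mix. An exact solution needs at most $m+1$ [8]. Sampling gives $O(L)$ for an approximate one, and discrepancy theory improves the logarithm in such bounds for general polytopes [16]. For MDPs the answer is $\Theta(L^\beta)$.

Our lower bound starts from the idea of Klein and Young [11] that a matrix of large discrepancy excludes sparse solutions. We place such a matrix at the leaves of a tree, and choose the depth to balance branching against discounting. A similar balance, with the same threshold $\alpha\sqrt k=1$ but a different exponent, appears in the work of Bubeck and Munos [4] on planning from noisy rewards.

Our algorithm chooses multipliers from a shrinking convex set. Warmuth, Liao, and Rätsch [18] choose the point of maximum entropy, which gives $O(L)$ rounds. Bubeck et al. [3] show that the Steiner point of a shrinking set moves little, and they also combine it with a mirror map. Bullins et al. [5] beat the $\varepsilon^{-2}$ rate over the $\ell_1$ ball when subgradients are bounded in a norm stronger than $\ell_\infty$, and Steiner points are used for such problems in [14], [15]. We take from these works the plan of bounding the number of cuts by the movement of a stable center. Our cost vectors are bounded only in $\ell_\infty$, so the gain must come from the dynamics. We obtain it by perturbing the maximum-entropy point with Gaussian noise (see [1] for such smoothing), with a covariance learned from the solver's answers at several scales. The underlying fact about MDPs is the importance-weighting bound of Kearns, Mansour, and Ng [10], which is related to the coverability of Xie et al. [19].

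Methods that optimize entropy-regularized policies directly reach $\tilde O(1/\varepsilon)$ iterations under regularity assumptions [13]. They use more than a black-box solver, and our lower bound does not apply to them.

Section II fixes notation and the model of computation. Section III constructs the hard instances, Section IV develops the matching algorithm, and Section V concludes.

## II. Basics of Constrained MDPs and Solvers

Consider an MDP with $n$ states, $k\ge2$ actions per state, initial distribution $\mathbf w$, and discount factor $\alpha\in(0,1)$. The *occupation measure* of a policy is the probability vector with entries

$$y_{s,a}=(1-\alpha)\sum_{i\ge0}\alpha^i\Pr(s_i=s,\ a_i=a).$$

These vectors form a polytope $\mathbb Y$. Each of its points comes from a stationary randomized policy, and its extreme points are the occupation measures of deterministic stationary policies [2]. A *mixture* draws one of several policies at time zero. Its occupation measure is the corresponding convex combination.

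The constrained problem, which we assume feasible, is

$$z^*=\max\{\mathbf r\cdot\mathbf y:\ \mathbf y\in\mathbb Y,\ \mathbf C\mathbf y\le\mathbf b\},\tag{1}$$

with $\mathbf C\in[0,1]^{m\times nk}$, $\mathbf b\in[0,1]^m$, and $m\ge2$. For $0<\varepsilon\le1/2$, a policy is *$\varepsilon$-feasible* if $\mathbf C\mathbf y\le\mathbf b+\varepsilon\mathbf 1$. The multiplicative guarantee $1+\eta$ of [6] follows on taking $\varepsilon=\eta\min_ib_i$. Our hard instances have all budgets equal to $1/2$, so for them the two guarantees coincide, with $\eta=2\varepsilon$.

We allow two kinds of solver call.

- An *unconstrained call* supplies any $\mathbf f\in\mathbb R^{nk}$ and receives an extreme point of $\mathbb Y$ that maximizes $\mathbf f\cdot\mathbf y$.
- A *single-budget call* supplies a probability vector $\mathbf p\in\mathbb R^m$ and receives an optimal extreme point of model (1) with its budgets replaced by $\mathbf p\cdot(\mathbf C\mathbf y-\mathbf b)\le0$.

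The answer to a single-budget call has reward at least $z^*$. It is a vertex of $\mathbb Y$ or lies on an edge, so it mixes at most two deterministic policies.

A *black-box algorithm* knows the states, the actions, and $\alpha,\mathbf w,\mathbf r,\mathbf C,\mathbf b$. It learns about the transitions only through calls, and must work with every solver that meets the specifications above.

We assume $\alpha^2k>1$ throughout, and set

$$L=\frac{\ln m}{\varepsilon^2},\qquad\beta=\frac{\ln k}{\ln(k/\alpha^2)},\qquad t_*=\frac{\ln L}{\ln(k/\alpha^2)}.\tag{2}$$

Then $L>1$, $\frac12<\beta<1$, and

$$k^{t_*}=\alpha^{2t_*}L=L^\beta.\tag{3}$$

Identity (3) explains the exponent. The first $t$ steps offer $k^t$ action sequences. Costs after time $t$ are scaled by $\alpha^t$, so multiplicative weights would need about $\alpha^{2t}L$ rounds to balance them. The two quantities meet at $t_*$.

Hidden constants may depend on $\alpha$ and $k$. They can all be taken absolute when $\alpha\ge3/4$, because then $\alpha^2k\ge9/8$ and $\beta\ge0.54$.

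## III. A Tree Construction

This section builds MDPs in which every $\varepsilon$-feasible policy must spread its probability almost evenly over $\Omega(L^\beta)$ terminal states. A solver call visits one of these states and reveals little about the others (see Theorem III.1).

**A Matrix That Detects Imbalance.** For integers $d\ge\ell\ge1$, we construct a $\pm1$ matrix $\mathbf G$ with $d$ columns and at most $128\cdot2^\ell d/\ell$ rows such that

$$\max_i(\mathbf G\mathbf x)_i\ge\frac16\sqrt{\frac\ell d}\,\|\mathbf x\|_1\qquad\forall\,\mathbf x\in\mathbb R^d.\tag{4}$$

We start with a standard Kashin-type embedding. Let $g=\lceil d/\ell\rceil\le2d/\ell$ and $J=64g$, and draw $\mathbf h_1,\dots,\mathbf h_J$ independently and uniformly from $\{\pm1\}^g$. For a unit vector $\mathbf x\in\mathbb R^g$, the variable $\mathbf h_1\cdot\mathbf x$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\mathbf h_1\cdot\mathbf x|\ge1/\sqrt3$. By symmetrization and contraction [17, Lemmas 26.2 and 26.9],

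$$\mathbb E\sup_{\|\mathbf x\|_2=1}\Big(\mathbb E|\mathbf h_1\cdot\mathbf x|-\frac1J\sum_i|\mathbf h_i\cdot\mathbf x|\Big)\le\frac2J\,\mathbb E\Big\|\sum_i\mathbf h_i\Big\|_2\le2\sqrt{\frac gJ}=\frac14.$$

Since $1/\sqrt3-1/4>1/4$, we can fix the $\mathbf h_i$ so that $\frac1J\sum_i|\mathbf h_i\cdot\mathbf x|\ge\|\mathbf x\|_2/4$ for all $\mathbf x\in\mathbb R^g$.

For each $i\le J$ and $\mathbf e\in\{\pm1\}^\ell$, give $\mathbf G$ the row $(e_1\mathbf h_i,\dots,e_\ell\mathbf h_i)$, truncated to length $d$. This makes $2^\ell J\le128\cdot2^\ell d/\ell$ rows. Pad $\mathbf x\in\mathbb R^d$ with zeros and split it into blocks $\mathbf x^1,\dots,\mathbf x^\ell$ of length $g$. Maximizing over $\mathbf e$ and averaging over $i$ shows that some entry of $\mathbf G\mathbf x$ is at least

$$\frac1J\sum_i\sum_{j=1}^\ell|\mathbf h_i\cdot\mathbf x^j|\ge\frac14\sum_{j=1}^\ell\|\mathbf x^j\|_2\ge\frac{\|\mathbf x\|_1}{4\sqrt g}.$$

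This proves (4).

**The Instances.** Suppose $\ln m\le\varepsilon^{-2}\le m^{2/3}$, and set

$$c_0=\frac{\alpha^4}{3\cdot10^5},\qquad K=\lfloor c_0L^\beta\rfloor,\qquad\ell=\Big\lceil\frac{\ln m}4\Big\rceil,\qquad t=\lceil t_*\rceil.$$

We have $L^{1/2}\ge\ln m$, and hence $L^\beta\ge L^{\beta-1/2}\ln m$. So $K\ge\max\{\ell,23\}$ once $\varepsilon$ is below a constant $\varepsilon_0$. Take $\mathbf G$ with $d=2K$. Because $2^\ell\le2m^{1/5}$ and $K\le c_0L$, it has at most $2048\,c_0\,m^{1/5}\varepsilon^{-2}\le m$ rows. We repeat rows until there are exactly $m$.

By (3), $k^t\ge K$. Fix a rooted tree with $K$ leaves, all at depth $t$, in which each node has at most $k$ children. The process starts at the root. At an internal node each action moves deterministically to a child, and each child is reached by some action.

Below leaf $j$ are two absorbing *terminal* states, $(j,0)$ and $(j,1)$. An instance is specified by bits $\boldsymbol\sigma\in\{0,1\}^K$. At leaf $j$, action $1$ leads to $(j,\sigma_j)$ and every other action leads to $(j,1-\sigma_j)$.

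Index the columns of $\mathbf G$ by the terminal states, and let $\boldsymbol\nu^*$ be the uniform distribution on the $K$ states $(j,1)$. All rewards are zero and all budgets are $1/2$. Each action at a nonterminal state costs $1/2$ in every budget. Each action at a terminal state $z$ has $i$-th cost

$$\frac12+\frac{G_{iz}-(\mathbf G\boldsymbol\nu^*)_i}4\in[0,1].$$

Only the transitions out of the leaves depend on $\boldsymbol\sigma$.

A policy reaches a terminal state at time $t+1$. If $\boldsymbol\nu$ is the distribution of that state, then

$$\mathbf C\mathbf y-\mathbf b=\frac{\alpha^{t+1}}4\,\mathbf G(\boldsymbol\nu-\boldsymbol\nu^*).$$

A policy that moves to a uniformly random leaf $j$ and then to $(j,1)$ has $\boldsymbol\nu=\boldsymbol\nu^*$, so each instance is feasible. By (3), $\alpha^{t+1}\ge\alpha^{2+t_*}=\alpha^2\varepsilon\sqrt{L^\beta/\ln m}$. Inequality (4) now gives

$$\max_i(\mathbf C\mathbf y-\mathbf b)_i\ge\frac{\alpha^2\varepsilon}{24}\sqrt{\frac{L^\beta\ell}{2K\ln m}}\,\|\boldsymbol\nu-\boldsymbol\nu^*\|_1\ge\frac{\alpha^2\varepsilon}{24\sqrt{8c_0}}\,\|\boldsymbol\nu-\boldsymbol\nu^*\|_1\ge8\varepsilon\,\|\boldsymbol\nu-\boldsymbol\nu^*\|_1.$$

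Every $\varepsilon$-feasible policy therefore satisfies

$$\|\boldsymbol\nu-\boldsymbol\nu^*\|_1\le1/8.\tag{5}$$

**Counting Policies and Calls.** A deterministic policy reaches one terminal state. A mixture of $N$ deterministic policies thus has $\|\boldsymbol\nu-\boldsymbol\nu^*\|_1\ge(K-N)/K$, and (5) forces $N\ge7K/8$.

To treat algorithms with arbitrary output, draw $\boldsymbol\sigma$ uniformly and reveal everything else.

First, we specify the solver. Given $\mathbf f$, let $W_j(e)$ be the best value of a deterministic stationary policy that passes through leaf $j$ when $\sigma_j=e$. Fix an occupation measure $\mathbf y_j(e)$ that attains it. Both can be computed without knowing $\boldsymbol\sigma$. The solver lists the $2K$ pairs $(j,e)$ by decreasing $W_j(e)$, breaking ties in a fixed order. It scans the list, reading bits as needed, and returns $\mathbf y_j(e)$ at the first pair with $\sigma_j=e$. This answer is optimal.

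The solver answers a single-budget call in the same way, with $\mathbf f=-\mathbf C^\intercal\mathbf p$. The result meets the aggregated budget because the instance is feasible, and it is optimal because $\mathbf r=\mathbf 0$.

Second, we count the bits that are read. Given the algorithm's random choices and the bits read so far, the unread bits are independent and uniform. Each newly read bit therefore ends the scan with probability $1/2$, so a call reads at most two new bits in expectation. If there are at most $K/16$ calls, Markov's inequality shows that, with probability at least $3/4$, at least $K/2$ bits remain unread.

Finally, we turn the output policy into a guess for $\boldsymbol\sigma$. Guess $\sigma_j=1$ if reaching leaf $j$ and playing action $1$ is at least as likely as reaching it and playing another action. Otherwise guess $\sigma_j=0$. For a given policy, these probabilities do not depend on $\boldsymbol\sigma$. A wrong guess implies $\nu_{(j,0)}\ge\nu_{(j,1)}$, and hence

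$$|\nu_{(j,1)}-1/K|+\nu_{(j,0)}\ge1/K.$$

By (5), an $\varepsilon$-feasible policy makes at most $K/8$ wrong guesses. Among $N'\ge K/2$ unread bits, the number of wrong guesses is binomial with parameters $N'$ and $1/2$. By Hoeffding's inequality, it is at most $K/8\le N'/4$ with probability at most $e^{-N'/8}\le e^{-K/16}<1/4$.

The algorithm thus succeeds with probability less than $1/2$ for random $\boldsymbol\sigma$, and so also for some fixed $\boldsymbol\sigma$. Taking $c=c_0/32$, we have proved the following.

**Theorem III.1.** *Let $\alpha^2k>1$. There are constants $c,\varepsilon_0>0$, absolute if $\alpha\ge3/4$, with the following property. Whenever $\varepsilon\le\varepsilon_0$ and $\ln m\le\varepsilon^{-2}\le m^{2/3}$, there is a family of feasible instances of model (1), with deterministic transitions, zero rewards, and all budgets $1/2$, such that:*

*(a) in each instance, every $\varepsilon$-feasible mixture of deterministic policies uses at least $cL^\beta$ of them;*

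*(b) for a suitable solver, every randomized black-box algorithm that makes at most $cL^\beta$ calls, of either kind, fails on some instance to output an $\varepsilon$-feasible policy with probability greater than $1/2$.*

## IV. A Perturbed Maximum-Entropy Approach

This section shows that $O(L^\beta)$ calls always suffice (see Theorem IV.2). We maintain the set of multipliers under which every answer so far overuses the aggregated budget by at least $\varepsilon$. Each call is made at a center of this set, and the answer cuts the center off. Gaussian noise limits how often the early part of a trajectory can move the center, and entropy does the same for the discounted remainder.

**Envelopes.** We use one structural property of MDPs. For each integer $j\ge1$ there is a vector $\mathbf u_j\ge\mathbf 0$ such that

$$\|\mathbf u_j\|_1\le\alpha^{j-1}k^j\qquad\text{and}\qquad\|(\mathbf y-\mathbf u_j)_+\|_1\le\alpha^j\quad\forall\,\mathbf y\in\mathbb Y.\tag{6}$$

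Here positive parts, and below maxima and minima of vectors, are taken coordinatewise.

To prove (6), let $\boldsymbol\mu_i$ be the law of $(s_i,a_i)$ under uniformly random actions. A trajectory through time $i$ contains $i+1$ choices of action, so under any policy the law of $(s_i,a_i)$ is at most $k^{i+1}\boldsymbol\mu_i$. Set $\mathbf u_j=(1-\alpha)\sum_{i<j}\alpha^ik^{i+1}\boldsymbol\mu_i$. This vector dominates the contribution of times $i<j$ to $\mathbf y$, and later times contribute mass $\alpha^j$. Since $1/(\alpha k)\le\alpha$,

$$\|\mathbf u_j\|_1\le(1-\alpha)\,k\,(\alpha k)^{j-1}\sum_{i\ge0}\alpha^i=\alpha^{j-1}k^j.$$

**The Cutting Game.** To handle both kinds of call at once, we work in a slightly more general setting. We are given a matrix $\mathbf A\in[-1,1]^{M\times d}$ with $M\ge2$. There is an unknown set $\mathbb W\subset\mathbb R^d$ of nonnegative vectors, each of mass at most $1$, for which (6) holds with $\mathbb W$ in place of $\mathbb Y$. For any $\mathbf p$ in the probability simplex $\Delta\subset\mathbb R^M$, a responder returns $\mathbf y\in\mathbb W$ with $\mathbf p\cdot\mathbf A\mathbf y\le0$. We seek a convex combination $\bar{\mathbf y}$ of the answers with $\mathbf A\bar{\mathbf y}\le\varepsilon\mathbf 1$. While analyzing this game we write $\Lambda=\ln M$, and use (2) and (3) with $M$ in place of $m$.

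We start with $V=\Delta$. After an answer $\mathbf y$, we replace $V$ by

$$V'=\{\boldsymbol\lambda\in V:\ \boldsymbol\lambda\cdot\mathbf A\mathbf y\ge\varepsilon\}.\tag{7}$$

Once this set is empty, every $\boldsymbol\lambda\in\Delta$ has $\boldsymbol\lambda\cdot\mathbf A\mathbf y<\varepsilon$ for some answer $\mathbf y$. By the minimax theorem the desired $\bar{\mathbf y}$ then exists, and a linear program finds its weights.

**Learning the Envelopes.** The vectors $\mathbf u_j$ depend on the transitions, so we estimate them. Let $t=\lfloor t_*\rfloor$. We keep vectors $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_t$, initially zero. After each answer $\mathbf y$, for each $j$, we apply the rule

$$\text{if }\ \|(\mathbf y-\hat{\mathbf u}_j)_+\|_1>2\alpha^j,\ \text{ replace }\hat{\mathbf u}_j\text{ by }\max(\hat{\mathbf u}_j,\mathbf y).\tag{8}$$

An update adds some mass $\iota>2\alpha^j$ to $\hat{\mathbf u}_j$. By (6), at most $\alpha^j$ of this mass lies above $\mathbf u_j$. So $\|\min(\hat{\mathbf u}_j,\mathbf u_j)\|_1$ grows by at least $\iota/2$. At all times, therefore,

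$$\|\hat{\mathbf u}_j\|_1\le2\|\mathbf u_j\|_1\le2\alpha^{j-1}k^j.\tag{9}$$

In particular, $\hat{\mathbf u}_j$ is updated at most $k^j/\alpha$ times. The number of rounds with any update is at most $2k^t/\alpha\le2L^\beta/\alpha$.

With $\theta=(\alpha^2k)^{-1/4}<1$, we form a vector of variances

$$\mathbf v=\sum_{j=1}^ta_j\hat{\mathbf u}_j,\qquad a_j=\frac{\Lambda\,\theta^{2(t-j)}}{(\alpha k)^j}.\tag{10}$$

It starts at zero and never decreases. By (9), $\|\mathbf v\|_1\le2\Lambda/(\alpha(1-\theta^2))$.

**The Center and Its Potential.** Let $H$ denote entropy and $\mathrm{KL}$ relative entropy, both with natural logarithms. For a nonempty closed convex $V\subset\Delta$ and $\mathbf h\in\mathbb R^M$, define

$$\phi_V(\mathbf h)=\max_{\boldsymbol\lambda\in V}\{\boldsymbol\lambda\cdot\mathbf h+H(\boldsymbol\lambda)\}.$$

The maximizer $\boldsymbol\lambda_V(\mathbf h)$ is unique. Hence the convex function $\phi_V$ is continuously differentiable, with gradient $\boldsymbol\lambda_V(\mathbf h)$. We need a classical inequality.

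**Theorem IV.1** (Csiszár [7]). *Let $\mathbf q\in\Delta$ be strictly positive, and let $\boldsymbol\lambda^*$ minimize $\mathrm{KL}(\cdot\,\|\,\mathbf q)$ over a nonempty closed convex $V\subset\Delta$. Then $\mathrm{KL}(\boldsymbol\lambda\|\mathbf q)\ge\mathrm{KL}(\boldsymbol\lambda\|\boldsymbol\lambda^*)+\mathrm{KL}(\boldsymbol\lambda^*\|\mathbf q)$ for all $\boldsymbol\lambda\in V$.*

Taking $q_i$ proportional to $e^{h_i}$ gives

$$\boldsymbol\lambda\cdot\mathbf h+H(\boldsymbol\lambda)\le\phi_V(\mathbf h)-\mathrm{KL}(\boldsymbol\lambda\|\boldsymbol\lambda_V(\mathbf h))\qquad\forall\,\boldsymbol\lambda\in V.\tag{11}$$

Let $\boldsymbol\xi\in\mathbb R^d$ have independent centered Gaussian coordinates with variances $\mathbf v$. Our center and potential are

$$\bar{\boldsymbol\lambda}(V,\mathbf v)=\mathbb E\,\boldsymbol\lambda_V(\mathbf A\boldsymbol\xi)\in V,\qquad\Phi(V,\mathbf v)=\mathbb E\,\phi_V(\mathbf A\boldsymbol\xi).$$

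The potential starts at $\Phi(\Delta,\mathbf 0)=\Lambda$. It is nonnegative, as we see by evaluating the objective at a fixed point of $V$. Shrinking $V$ cannot increase it.

Raising the variances increases it only slightly. Add $\boldsymbol\lambda\cdot\mathbf h'$ to both sides of (11) and maximize over $\boldsymbol\lambda$. The Gibbs variational principle yields

$$\phi_V(\mathbf h+\mathbf h')\le\phi_V(\mathbf h)+\ln\sum_i\boldsymbol\lambda_V(\mathbf h)_i\,e^{h'_i}.$$

For $\mathbf v'\ge\mathbf v$, take $\mathbf h=\mathbf A\boldsymbol\xi$ and $\mathbf h'=\mathbf A\boldsymbol\xi'$, where $\boldsymbol\xi'$ is independent Gaussian noise with variances $\mathbf v'-\mathbf v$. Each $h_i'$ has variance at most $\|\mathbf v'-\mathbf v\|_1$, so Jensen's inequality gives

$$\Phi(V,\mathbf v')\le\Phi(V,\mathbf v)+\tfrac12\|\mathbf v'-\mathbf v\|_1.$$

In each round we first make the cut (7) and then update $\mathbf v$. For a round with $V'\ne\emptyset$, call $\delta=\Phi(V,\mathbf v)-\Phi(V',\mathbf v)\ge0$ its *drop*. Summing over rounds and using the bound on $\|\mathbf v\|_1$,

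$$\sum\delta\le c_1\Lambda,\qquad c_1=1+\frac1{\alpha(1-\theta^2)}.\tag{12}$$

**Movement of the Center.** Fix a round with $V'\neq\emptyset$, and let $\mathbf g=\bar{\boldsymbol\lambda}(V,\mathbf v)-\bar{\boldsymbol\lambda}(V',\mathbf v)$. We bound $\mathbf g\cdot\mathbf A\mathbf x$ by the drop in two ways.

Put $F(\boldsymbol\xi)=\phi_V(\mathbf A\boldsymbol\xi)-\phi_{V'}(\mathbf A\boldsymbol\xi)\ge0$, and write $\partial_{\mathbf x}$ for the derivative along $\mathbf x\in\mathbb R^d$. Then $\mathbb EF=\delta$ and $\mathbb E\,\partial_{\mathbf x}F=\mathbf g\cdot\mathbf A\mathbf x$. Inequality (11) at $\boldsymbol\lambda=\boldsymbol\lambda_{V'}(\mathbf A\boldsymbol\xi)$, followed by Pinsker's inequality, gives

$$F(\boldsymbol\xi)\ge\tfrac12\|\boldsymbol\lambda_V(\mathbf A\boldsymbol\xi)-\boldsymbol\lambda_{V'}(\mathbf A\boldsymbol\xi)\|_1^2.$$

Since $\|\mathbf A\mathbf x\|_\infty\le\|\mathbf x\|_1$, we obtain our first bound:

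$$|\partial_{\mathbf x}F|\le\|\mathbf x\|_1\sqrt{2F},\qquad\text{and so}\qquad|\mathbf g\cdot\mathbf A\mathbf x|\le\|\mathbf x\|_1\sqrt{2\delta}.\tag{13}$$

On its own, (13) gives only $O(L)$ rounds. The second bound is nearly linear in $\delta$, but applies only in directions that carry noise. Let $\mathbf x\ne\mathbf 0$ vanish wherever $\mathbf v$ does, and set

$$\kappa(\mathbf x)^2=\sum_{z:\,v_z>0}\frac{x_z^2}{v_z},\qquad Z=\frac1{\kappa(\mathbf x)}\sum_{z:\,v_z>0}\frac{x_z\xi_z}{v_z}.$$

Then $Z$ is standard normal and $\partial_{\mathbf x}Z=\kappa(\mathbf x)$. Gaussian integration by parts states that $\mathbb E\,\partial_{\mathbf x}\Psi=\kappa(\mathbf x)\,\mathbb E[Z\Psi]$ for any locally Lipschitz $\Psi$ whose gradient grows at most polynomially.

For $R\ge0$, let $\chi$ equal $1$ on $[-R,R]$, vanish outside $[-R-1,R+1]$, and be linear in between. As $F$ is Lipschitz, we may take $\Psi=\chi(Z)F$. Using $F\ge0$, we get

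$$\big|\mathbb E[\chi(Z)\,\partial_{\mathbf x}F]\big|=\kappa(\mathbf x)\,\big|\mathbb E[(Z\chi(Z)-\chi'(Z))F]\big|\le(R+2)\,\kappa(\mathbf x)\,\delta.$$

We bound the remaining term, $\mathbb E[(1-\chi(Z))\,\partial_{\mathbf x}F]$, using the pointwise inequality in (13), the Cauchy–Schwarz inequality, and $\Pr(|Z|>R)\le e^{-R^2/2}$. Altogether,

$$|\mathbf g\cdot\mathbf A\mathbf x|\le(R+2)\,\kappa(\mathbf x)\,\delta+e^{-R^2/4}\,\|\mathbf x\|_1\sqrt{2\delta}.\tag{14}$$

This also holds trivially for $\mathbf x=\mathbf 0$.

**The Number of Rounds.** Call a round *accurate* if its query satisfies $\|\mathbf p-\bar{\boldsymbol\lambda}(V,\mathbf v)\|_1\le\varepsilon/2$. Consider an accurate round in which $V'\ne\emptyset$ and rule (8) makes no update. We show that its drop is $\Omega(\Lambda/L^\beta)$.

First, the center must move. The answer $\mathbf y$ has $\mathbf p\cdot\mathbf A\mathbf y\le0$ and $\|\mathbf A\mathbf y\|_\infty\le1$, so $\bar{\boldsymbol\lambda}(V,\mathbf v)\cdot\mathbf A\mathbf y\le\varepsilon/2$. The point $\bar{\boldsymbol\lambda}(V',\mathbf v)$ lies in $V'$. Hence

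$$|\mathbf g\cdot\mathbf A\mathbf y|\ge\varepsilon/2.\tag{15}$$

Second, we split $\mathbf y$ by scale. Let $\boldsymbol\rho_0=\mathbf y$, and for $j=1,\dots,t$ let

$$\mathbf x_j=\min(\boldsymbol\rho_{j-1},\hat{\mathbf u}_j),\qquad\boldsymbol\rho_j=\boldsymbol\rho_{j-1}-\mathbf x_j.$$

Then $\mathbf y=\sum_j\mathbf x_j+\boldsymbol\rho_t$, and $\mathbf 0\le\boldsymbol\rho_j\le(\mathbf y-\hat{\mathbf u}_j)_+$ for $j\ge1$. Because no update occurs,

$$\|\boldsymbol\rho_t\|_1\le2\alpha^t,\qquad\|\mathbf x_j\|_1\le\|\boldsymbol\rho_{j-1}\|_1\le2\alpha^{j-1}.$$

Moreover $\mathbf v\ge a_j\hat{\mathbf u}_j\ge a_j\mathbf x_j$. By (3), $(\alpha^2k)^t\le(\alpha^2k)^{t_*}=L^{2\beta-1}$. Therefore

$$\kappa(\mathbf x_j)^2\le\frac{\|\mathbf x_j\|_1}{a_j}\le\frac{2(\alpha^2k)^t}{\alpha\Lambda}\,\theta^{2(t-j)}\le\frac2\alpha\Big(\frac{\varepsilon L^\beta}\Lambda\Big)^2\theta^{2(t-j)}.\tag{16}$$

Third, we add the contributions. Apply (13) to $\boldsymbol\rho_t$, and apply (14) to $\mathbf x_j$ with $R_j=2\sqrt{(t-j+1)\ln(2/\alpha)}$. This choice gives

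$$\sum_{j=1}^te^{-R_j^2/4}\|\mathbf x_j\|_1\le\sum_{j=1}^t\Big(\frac\alpha2\Big)^{t-j+1}2\alpha^{j-1}\le2\alpha^t,$$

$$\sum_{j=1}^t(R_j+2)\,\theta^{t-j}\le S:=\sum_{i\ge0}\theta^i\Big(2+2\sqrt{(i+1)\ln(2/\alpha)}\Big)<\infty.$$

Write $D=\delta L^\beta/\Lambda$. By (3), $\alpha^t\le\alpha^{t_*-1}=\alpha^{-1}\varepsilon\sqrt{L^\beta/\Lambda}$. Combining these estimates with (15) and (16),

$$\frac\varepsilon2\le S\sqrt{\frac2\alpha}\,\varepsilon D+4\alpha^t\sqrt{2\delta}\le\varepsilon\Big(S\sqrt{\frac2\alpha}\,D+\frac{4\sqrt2}\alpha\sqrt D\Big).$$

One of the two terms in parentheses is at least $1/4$. In either case $D\ge c_2:=\alpha^2/(6S+512)$.

By (12), there are at most $c_1L^\beta/c_2$ such rounds. Adding the rounds with an update and the final round, the number of accurate rounds is at most

$$1+\Big(\frac2\alpha+\frac{c_1}{c_2}\Big)L^\beta.\tag{17}$$

The coefficient is bounded by an absolute constant when $\alpha\ge3/4$, since then $\theta\le(8/9)^{1/4}$.

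If we query the exact center, every round is accurate. We can instead let $\mathbf p$ be the average of $N=\lceil16M/\varepsilon^2\rceil$ independent samples of $\boldsymbol\lambda_V(\mathbf A\boldsymbol\xi)$. Coordinate $i$ of a sample lies in $[0,1]$, so its variance is at most its mean $\bar\lambda_i$. Thus

$$\mathbb E\|\mathbf p-\bar{\boldsymbol\lambda}\|_1\le\sum_i\sqrt{\bar\lambda_i/N}\le\sqrt{M/N}\le\varepsilon/4.$$

Each round is then accurate with conditional probability at least $1/2$, and the expected number of rounds is at most twice (17). The output is correct regardless of the samples. A sample requires one product with $\mathbf A$ and one concave maximization in $M$ variables, with one linear constraint per earlier round. It requires no solver call.

**Application to Model (1).** With single-budget calls, take $M=m$, $\mathbb W=\mathbb Y$, and $\mathbf A=\mathbf C-\mathbf b\mathbf 1^\intercal$. Then $\mathbf A\mathbf y=\mathbf C\mathbf y-\mathbf b$, so the solver is a valid responder and $\bar{\mathbf y}$ is $\varepsilon$-feasible. Every answer has reward at least $z^*$, and hence so does $\bar{\mathbf y}$.

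With unconstrained calls, assume $\mathbf r\in[0,1]^{nk}$ and take

$$\mathbf A=\begin{pmatrix}-\mathbf r^\intercal&1\\ \mathbf C-\mathbf b\mathbf 1^\intercal&\mathbf 0\end{pmatrix},\qquad\mathbb W=\big\{\tfrac12(\mathbf y,\zeta):\ \mathbf y\in\mathbb Y,\ 0\le\zeta\le1\big\}.$$

Property (6) holds for $\mathbb W$ with the envelopes $\frac12(\mathbf u_j,1)$. Given $\mathbf p=(p_0,\mathbf p')$, one unconstrained call finds $\mathbf y\in\mathbb Y$ that maximizes $p_0\,\mathbf r\cdot\mathbf y-\mathbf p'\cdot(\mathbf C\mathbf y-\mathbf b)$. Let $Q$ be the maximum. Evaluating this objective at an optimal solution of model (1) shows that $Q\ge p_0z^*$.

Set $\zeta=\min\{1,Q/p_0\}$, or $\zeta=1$ if $p_0=0$. Then $z^*\le\zeta\le1$ and $\mathbf p\cdot\mathbf A(\mathbf y,\zeta)=p_0\zeta-Q\le0$, so $\frac12(\mathbf y,\zeta)$ is a valid answer. We play the game with tolerance $\varepsilon/2$ and $M=m+1$, which multiplies $L$ by at most $8$. The resulting combination $\frac12(\bar{\mathbf y},\bar\zeta)$ satisfies $\mathbf C\bar{\mathbf y}\le\mathbf b+\varepsilon\mathbf 1$ and $\mathbf r\cdot\bar{\mathbf y}\ge\bar\zeta-\varepsilon\ge z^*-\varepsilon$.

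The procedure and the guarantee we have established are as follows.

**Algorithm 1:** Perturbed maximum-entropy cutting, given $\mathbf A$, a responder, and a tolerance.

1) Set $V=\Delta$, $t=\lfloor t_*\rfloor$, and $\hat{\mathbf u}_1=\dots=\hat{\mathbf u}_t=\mathbf 0$.
2) While $V\neq\emptyset$:
   a) Form $\mathbf v$ by (10), and let $\mathbf p$ be the exact or sampled center $\bar{\boldsymbol\lambda}(V,\mathbf v)$.
   b) Query $\mathbf p$, using one solver call, and receive $\mathbf y$.
   c) Cut $V$ by (7), and update the envelopes by (8).
3) Return a convex combination $\bar{\mathbf y}$ of the answers that minimizes $\max_i(\mathbf A\bar{\mathbf y})_i$.

**Theorem IV.2.** *Let model (1) be feasible, with $\alpha^2k>1$, $m\ge2$, and $0<\varepsilon\le1/2$. Algorithm 1 with exact centers is a black-box algorithm that finds an $\varepsilon$-feasible policy*

*(a) of reward at least $z^*$, using $O(L^\beta)$ single-budget calls; or,*

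*(b) if rewards lie in $[0,1]$, of reward at least $z^*-\varepsilon$, using $O(L^\beta)$ unconstrained calls.*

*In both cases the policy is a mixture of $O(L^\beta)$ deterministic stationary policies. With sampled centers, the guarantees on cost and reward always hold, and the counts hold in expectation. The constants depend only on $\alpha$ and $k$, and are absolute if $\alpha\ge3/4$.*

## V. Summary

For $\alpha^2k>1$, small $\varepsilon$, and $\ln m\le\varepsilon^{-2}\le m^{2/3}$, the $O(\varepsilon^{-2}\log m)$ solver calls of [6] can be reduced to that quantity raised to the power $\ln k/\ln(k/\alpha^2)$, and no further. The same expression gives the worst-case size of an approximately feasible mixture that attains the optimal reward. Deterministic trees are worst-case instances for both questions, up to constant factors.

Several questions remain open. We have not determined the optimal exponent when $\alpha^2k\le1$. Our algorithm spends more time between calls than multiplicative weights does, so it saves time only when the solver is the dominant expense. Finally, Theorem III.1(b) concerns solvers that report an occupation measure. If a solver also reports values or actions at unvisited states, part (a) still bounds algorithms that output mixtures of its answers, but we prove no lower bound for algorithms with arbitrary output.

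## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *Conference on Learning Theory*, 2014.

[2] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall/CRC, 1999.

[3] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020. arXiv:1811.00999.

[4] S. Bubeck and R. Munos. Open loop optimistic planning. In *Conference on Learning Theory*, 2010.

[5] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[6] C. Caramanis, N. B. Dimitrov, and D. P. Morton. Efficient algorithms for budget-constrained Markov decision processes. *IEEE Transactions on Automatic Control*, 59(10):2813–2817, 2014.

[7] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

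[8] E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37(1):129–153, 2012.

[9] E. Gladin, M. Lavrik-Karmazin, K. Zainullina, V. Rudenko, A. Gasnikov, and M. Takáč. Algorithm for constrained Markov decision process with linear convergence. arXiv:2206.01666, 2022.

[10] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *Advances in Neural Information Processing Systems 12*, 1999.

[11] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4):1154–1172, 2015.

[12] H. M. Le, C. Voloshin, and Y. Yue. Batch policy learning under constraints. In *International Conference on Machine Learning*, 2019.

[13] T. Li, Z. Guan, S. Zou, T. Xu, Y. Liang, and G. Lan. Faster algorithm and sharper analysis for constrained Markov decision process. arXiv:2110.10351, 2021.

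[14] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[15] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[16] V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

[17] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[18] M. K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *International Conference on Machine Learning*, 2006.

[19] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. In *International Conference on Learning Representations*, 2023.
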